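# Good Enough Beats Optimal: Learning MAX-SAT from Tolerant Contextual Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX-SAT models can be learned from assignments that are labelled positive or negative in a context. The learned model is then solved in other contexts, often much less restrictive ones. We ask how strict the annotator should be for this to work. Suppose that the training contexts fix at least $t$ of the $n$ variables, and that an assignment is positive when its value is within $\tau$ of the best in its context. For soft clauses with total weight at most one per variable, we show that the minimax regret in the global context, given unlimited data, is

$$\Theta\Big(\min\Big\{n,\ \frac{t}{1+\tau}+\frac{\tau n}{n-t}\Big\}\Big).$$

This holds for every bound $k\ge2$ on the clause length. When half of the variables are fixed, exact labels leave regret of order $n$, while a tolerance of $\sqrt n$ reduces it to order $\sqrt n$. Every model that fits the labels attains the upper bound. The lower bound uses MAX-2-SAT models built from high-dimensional expanders. For sparse models we also give a polynomial-time learner that obtains sublinear regret from tolerant labels.

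## 1. Introduction

Writing an optimisation model by hand is difficult, whereas organisations often hold records of decisions that were accepted or rejected. Each such decision was made under temporary restrictions, such as the absence of some employees. Kumar, Kolb, Teso and De Raedt [1] call these restrictions *contexts* and show how to learn MAX-SAT models from contextual examples.

Two features of their framework motivate this paper. First, the learned model has to extrapolate. In their experiments every training context fixes $n/2$ variables, and the model is evaluated in the global context, which fixes none. Their guarantee for this step assumes that the training contexts are *representative*, meaning that every mistake in the target context also shows up in a training context. It does not say how much is lost when the assumption fails.

Second, a positive label has two readings. In their problem statement it means that the assignment is good enough. In their analysis it means that the assignment is exactly optimal, and sub-optimal examples are later mentioned as a form of noise. It is natural to expect that exact labels are the best case and that tolerance can only hurt.

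We show that this expectation is wrong, and that the annotator's tolerance governs how well one can extrapolate. Exact labels only order assignments. A fixed tolerance $\tau$ also supplies a unit of value, and differences measured in this unit can be added across contexts. Our contributions are the following.

- Every model that fits the labels in the contexts with at least $t$ literals has regret $O(t/(1+\tau)+\tau n/(n-t))$ in every context. No representativeness condition is needed, and the structure of the soft constraints is arbitrary (Theorem 1).
- No learner can do better, even for MAX-2-SAT with a bounded number of clauses per variable (Theorems 2 and 3). In particular, two such models can have identical optima in *every* context fixing at least 1% of the variables, while every assignment has global regret $\Omega(n)$ under one of them.
- For sparse models, polynomially many tolerant labels and one linear program give regret $O(n/\sqrt\tau+\tau n/(n-t))$ (Theorem 4).

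Section 2 fixes notation and Section 3 states the problem. Section 4 determines the minimax regret, and Section 5 presents the learner. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Maximum Satisfiability

Let $X_1,\dots,X_n$ be Boolean variables and let $\Phi=\{\phi_1,\dots,\phi_m\}$ be a set of candidate constraints. We identify a model over $\Phi$ with its objective

$$f(x)=\sum_{j=1}^m w_j\,\mathbb 1[x\models\phi_j],\qquad x\in\{0,1\}^n .$$

It is a MAX-$k$-SAT model if all constraints are clauses of at most $k$ literals. Two variables are *neighbours* if they occur in a common candidate constraint. The set $\Phi$ is *$\Delta$-sparse* if each variable has at most $\Delta$ neighbours, where $\Delta\ge1$.

A model is *normalised* if, for each variable, the constraints containing it have total absolute weight at most $1$. Any model can be normalised by rescaling, so this only fixes the unit of value. Flipping one variable changes a normalised objective by at most $1$.

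All our constraints are soft, because hard constraints can rule out extrapolation for a trivial reason. Under the hard constraint $X_1=\dots=X_n$, a context that fixes any variable has at most one feasible assignment, and its labels say nothing about the weights.

### 2.2. Contexts

A *context* $\psi$ is a conjunction of literals on distinct variables. These variables are *fixed* and the others are *free*. The global context $\top$ fixes nothing. For $0\le t<n$, let $\Psi_t$ be the set of contexts that fix at least $t$ variables. They have at most $d:=n-t$ free variables.

For a set $S$ of variables, $x^S$ is the assignment $x$ with the variables in $S$ flipped. The context $\psi(x,S)$ leaves $S$ free and fixes all other variables as in $x$. The *regret* of an assignment $x\models\psi$ is

$$\operatorname{reg}_f(x,\psi)=\max_{x'\models\psi}f(x')-f(x).$$

## 3. Problem Statement

**Definition 1 (Tolerant labels).** Let $\tau\ge0$. The *$\tau$-label* that a model $f$ gives to an assignment $x\models\psi$ is positive if $\operatorname{reg}_f(x,\psi)\le\tau$, and negative otherwise.

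The case $\tau=0$ is the MAX-SAT classifier of [1].

**Example 1.** In a roster, each night shift costs $1$ if Ann works it and $1/2$ if Bob does. Exact labels show only that both should avoid nights. A manager with tolerance $10$ accepts up to ten avoidable nights for Ann, or up to twenty for Bob. This reveals the ratio of the two costs to within 10%.

To isolate the information in the labels, we give the learner all of them and allow it unlimited computation.

**Definition 2 (Minimax regret).** A learner receives the $\tau$-labels of all assignments in all contexts of $\Psi_t$. It outputs a possibly random assignment $\hat x$, for instance an optimum of a fitted model. We put

$$R_k(n,t,\tau)=\inf_{\text{learner}}\ \sup_f\ \mathbb E\,\operatorname{reg}_f(\hat x,\top),$$

where $f$ ranges over the normalised MAX-$k$-SAT models on $n$ variables.

A lower bound on $R_k$ applies to every learner that asks for labels in $\Psi_t$, however many it asks for. Ignoring the labels gives $R_k\le n$.

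## 4. Extrapolation from Tolerant Labels

The analysis has three steps.

1. Section 4.1 shows that tolerant labels approximately determine regrets inside a training context.
2. Section 4.2 combines these measurements to bound the regret in any context.
3. Section 4.3 shows that the bound is tight.

### 4.1. Measuring Regret in a Training Context

A label says only whether a regret exceeds $\tau$. Suppose, however, that $u$ is negative in $\psi(u,S)$ and that $S$ is minimal with this property. Then $u^S$ is better than $u$ by an amount between $\tau$ and $\tau+1$. Counting the steps of this kind needed to reach a positive assignment therefore measures the regret of $u$.

**Lemma 1.** *Let $\tau>1$, let $f$ be normalised, and let $g$ be any model with the same $\tau$-labels as $f$ on $\Psi_t$. For all $\psi\in\Psi_t$ and $u\models\psi$,*

$$|\operatorname{reg}_f(u,\psi)-\operatorname{reg}_g(u,\psi)|\le\tau+\frac{\operatorname{reg}_f(u,\psi)}{\tau-1}.$$

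The first term is the part of the regret that the annotator ignores. The second is the uncertainty accumulated over the steps, at most $1$ for each.

### 4.2. Generalizing to Unseen Contexts

Any two assignments are joined by a chain of at most $\lceil n/d\rceil$ training contexts. Applying Lemma 1 along the chain gives our upper bound.

**Theorem 1.** *Let $\tau\ge0$, let $f$ be normalised, and let $g$ be any model with the same $\tau$-labels as $f$ on $\Psi_t$. For every context $\psi_0$, every optimum $x$ of $g$ in $\psi_0$ satisfies*

$$\operatorname{reg}_f(x,\psi_0)\le\frac{4t}{1+\tau}+2\tau\Big\lceil\frac nd\Big\rceil .$$

The fitted model $g$ need not be normalised or use the same constraints as $f$. Hence a positive tolerance need not be known: a model that fits the labels with some tolerance $\tau'>0$ fits them with tolerance $\tau$ after rescaling.

For sparse models, the contexts used in the experiments of [1] are enough.

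**Corollary 1.** *Let $\Phi$ be $\Delta$-sparse and let $n\ge2\Delta$ be even. Let $f$ and $g$ be models over $\Phi$, with $f$ normalised, that have the same $\tau$-labels in all contexts with exactly $n/2$ literals. Then every optimum of $g$, in every context, has regret $O(n/(1+\tau)+\Delta\tau)$ under $f$.*

### 4.3. Models That the Labels Cannot Separate

Theorem 1 uses only that a flip changes $f$ by at most $1$. A sparse MAX-2-SAT model has just $O(n)$ weights, and the learner sees exponentially many labels, so one might hope for a much better bound. There is none.

**Theorem 2.** *There are absolute constants $c_0>0$, $\Delta_0$ and $n_0$ with the following property. For all $n\ge n_0$, $1\le t<n$ and $\tau\ge0$, there are normalised MAX-2-SAT models $f_+$ and $f_-$, with positive weights on the same $\Delta_0$-sparse set of clauses, such that:*

1. *$f_+$ and $f_-$ have the same $\tau$-labels on $\Psi_t$;*
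2. *$\operatorname{reg}_{f_+}(x,\top)+\operatorname{reg}_{f_-}(x,\top)\ge c_0\,t/(1+\tau)$ for every assignment $x$.*

The models live on a system of vertices and triangles. Each vertex can be left idle, or used at a cost in one of two exclusive modes. A triangle pays a reward when its three vertices are in the same mode. Putting all vertices in either mode yields a small profit, and the two models differ only in how they weigh one mode's profit against the other's. The optimum in a context depends on this weighting only if both modes compete for some vertex.

High-dimensional expansion prevents such competition. A vertex is worth using only if about a third of its triangles pay, and this requires more than 57% of the adjacent vertices to be in the same mode. So if both modes want a vertex, they both want at least 14% of the vertices adjacent to it. Expansion then spreads the conflict to a constant fraction of the system. A finer count shows that the context must fix fewer than $t$ variables.

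Both models can be solved in every context by a minimum cut, so the obstacle is purely informational. At $\tau=0$, the theorem also shows that even the family of all non-empty contexts can fail to be representative for $\top$.

Combining the two bounds gives our main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $n\ge n_0$, $0\le t<n$ and $\tau\ge0$,*

$$c\,\rho\le R_k(n,t,\tau)\le4\rho,\qquad\text{where }\ \rho=\min\Big\{n,\ \frac{t}{1+\tau}+\frac{\tau n}{n-t}\Big\}.$$

For $t\ge1$ the tolerance $\tau=\sqrt{td/n}$ is therefore optimal up to constant factors. It gives regret $\Theta(\sqrt{tn/d})$, compared with $\Theta(t)$ for exact labels. The condition $k\ge2$ is necessary, since exact labels determine the optima of a model with only unit clauses.

## 5. A Polynomial-Time Learner

Theorem 1 concerns models that fit every label. When the candidate constraints are sparse and the learner can choose its examples, tolerance also helps with a limited number of labels.

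**Theorem 4.** *Fix $\Delta$. Let $f$ be an unknown normalised model over a given $\Delta$-sparse set $\Phi$, and let $d\ge2$ and a rational $\tau\ge1$ be given. A deterministic polynomial-time algorithm asks for $O(n\tau\log d)$ labels in contexts from $\Psi_t$ and returns a model $g$ over $\Phi$. In every context, every optimum of $g$ has regret*

$$O\Big(\frac n{\sqrt\tau}+\frac{\tau n}{d}\Big)$$

*under $f$. The hidden constants depend only on $\Delta$.*

The algorithm frees sets of variables that do not interact. A label then says whether a sum of single-flip gains exceeds $\tau$. From such answers it estimates signed sums of gains, recovers the individual gains by a Hadamard transform, and fits the weights by linear programming. It never calls a MAX-SAT solver.

For $t=n/2$ and $\tau\approx n^{2/3}$ the regret is $O(n^{2/3})$. For constant $\varepsilon$, taking $\tau\approx\varepsilon^{-2}$ and $d\approx\varepsilon^{-3}$ gives regret $O(\varepsilon n)$ from a linear number of labels. By Theorem 2, once $\Delta\ge\Delta_0$ and $\varepsilon$ is small, no number of exact labels can provide either guarantee.

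## 6. Related Work

The setting is due to Kumar et al. [1], and Berden et al. [2] develop a further learning algorithm for it. The bounds in [1] transfer risk between contexts under representativeness. Ours bound the regret without that condition and are tight. Partial assignments also appear as queries in QuAcq [3], which learns hard constraints. Fatemi et al. [4] prove tight generalization bounds for noiseless inverse optimization. These concern new instances from the training distribution, whereas our target context is never observed. Kaznatcheev, Cohen and Jeavons [5] study valued constraint problems that have the same improving flips. This is agreement of exact labels with $d=1$. Their interest is in minimal representations and the running time of local search.

Using a threshold of indifference as a unit of utility is an old idea. It goes back to Edgeworth [6] and was formalised through Luce's semiorders [7]. Lemma 1 adapts it to labels that compare an assignment with an unseen optimum.

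The closest results in spirit come from reward inference. Chan, Critch and Dragan [8] show that a correctly modelled irrational demonstrator can be arbitrarily more informative than a rational one. Poiani et al. [9] show that adding sub-optimal experts can shrink the set of compatible rewards. These results measure information about the reward in a task whose optimal behaviour a perfect expert already displays. Here the perfect annotator fails to convey even a near-optimal solution of the target task. To our knowledge, the optimal tolerance and the resulting regret had not been determined.

Theorem 2 uses the expanders of Kaufman and Oppenheim [10, 11], and its summation over links follows the spirit of Garland's method [12]. Dinur et al. [13] used high-dimensional expanders to build constraint problems that are hard for sum-of-squares relaxations. Rewarding a conjunction through an auxiliary variable is the selection gadget of Rhys [14]. The Hadamard decoding in Theorem 4 is taken from Dwork and Yekhanin [15].

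## 7. Conclusion and Future Work

We determined, up to absolute constants, how well contextual labels identify a good global solution of a MAX-SAT model. In the worst case, an annotator who consistently accepts good enough solutions is far more informative than one who accepts only optima.

Several questions remain. Our efficient learner has the term $n/\sqrt\tau$ where unlimited data give $n/\tau$, and we do not know whether polynomially many labels attain the minimax rate. Our upper bounds need the same tolerance in all contexts, and it would be useful to allow it to vary. Finally, the constants in Theorem 2 come from the expanders and are very poor. The theorem rules out better general guarantees, but it does not predict behaviour on small instances.

## Appendix A. Measuring Regret and Generalizing (Sections 4.1 and 4.2)

**Proof of Lemma 1.** Suppose that $u$ is negative in $\psi$. Choose an inclusion-minimal set $S$ of free variables of $\psi$ such that $u$ is negative in $\psi(u,S)$. The set $S$ is non-empty. All contexts involved lie in $\Psi_t$, so $f$ and $g$ agree on their labels.

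By minimality, for every proper subset $S'\subset S$, the value of $u^{S'}$ exceeds that of $u$ by at most $\tau$ under both models. Hence the value of $u^S$ exceeds that of $u$ by more than $\tau$ under both. Pick $i\in S$ and put $u^+=u^S$ and $u^-=u^{S\setminus\{i\}}$. Since $|f(u^+)-f(u^-)|\le1$,

$$\tau<f(u^+)-f(u)\le\tau+1,\qquad g(u^+)-g(u)>\tau, \tag{1}$$

$$f(u^-)-f(u)>\tau-1,\qquad g(u^-)-g(u)\le\tau. \tag{2}$$

Now let $u\models\psi$ be arbitrary, and let $r_f$ and $r_g$ be its two regrets in $\psi$. Repeat the step $u\mapsto u^+$ until the assignment is positive in $\psi$. The process ends because $f$ increases. If it takes $q\ge0$ steps, then (1) gives $q\tau\le r_f\le q(\tau+1)+\tau$ and $r_g\ge q\tau$. Hence

$$r_f-r_g\le\tau+q\le\tau+r_f/\tau .$$

Next, start again from $u$ and repeat the step $u\mapsto u^-$, which also increases $f$ because $\tau>1$. If this takes $q'$ steps, then (2) gives $r_f\ge q'(\tau-1)$ and $r_g\le q'\tau+\tau$. Hence

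$$r_g-r_f\le\tau+q'\le\tau+r_f/(\tau-1).\qquad\square$$

**Proof of Theorem 1.** Let $x^*$ be an optimum of $f$ in $\psi_0$. We may assume $x^*\ne x$. Split the variables on which they differ into blocks $B_1,\dots,B_\ell$, all of size $d$ except possibly the last, which may be smaller. Then $\ell\le\lceil n/d\rceil$ and $\sum_{j\ge2}|B_j|\le t$.

Put $u_0=x$, $u_j=u_{j-1}^{B_j}$ and $\psi_j=\psi(u_j,B_j)$, so that $u_\ell=x^*$. Each $\psi_j$ belongs to $\Psi_t$, implies $\psi_0$, and is satisfied by $u_{j-1}$ and $u_j$.

The assignment $x$ is optimal for $g$ in $\psi_1$, so it is positive there. Also, $u_1$ differs from $x^*$ in at most $t$ variables. Therefore

$$\operatorname{reg}_f(x,\psi_1)\le\tau,\qquad \operatorname{reg}_f(u_1,\psi_1)\le f(x^*)-f(u_1)\le t. \tag{3}$$

It follows that $f(x^*)-f(x)\le t+\tau$, which proves the theorem for $\tau\le3$.

Let $\tau>3$, and write $E_j(u)=\operatorname{reg}_f(u,\psi_j)-\operatorname{reg}_g(u,\psi_j)$. Since $g(x^*)\le g(x)$,

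$$f(x^*)-f(x)\le (f-g)(x^*)-(f-g)(x)=\sum_{j=1}^{\ell}\big(E_j(u_{j-1})-E_j(u_j)\big).$$

By (3) and Lemma 1, the first summand is at most $2\tau+t/(\tau-1)$.

For $j\ge2$, the Hamming distances from an optimum of $f$ in $\psi_j$ to $u_{j-1}$ and to $u_j$ add up to $|B_j|$. The $f$-regrets of $u_{j-1}$ and $u_j$ in $\psi_j$ thus add up to at most $|B_j|$. By Lemma 1, the $j$-th summand is at most $2\tau+|B_j|/(\tau-1)$.

The total is at most $2\tau\ell+2t/(\tau-1)$, and $2/(\tau-1)\le4/(1+\tau)$ for $\tau\geq 3$. $\square$

**Proof of Corollary 1.** Let $d'=\lfloor n/(2\Delta)\rfloor$. Take an assignment $u$ and a set $B$ of at most $d'$ variables. Choose exactly $n/2$ variables outside $B$, including all neighbours of $B$ that lie outside $B$. Let $\psi$ fix them as in $u$.

In $\psi$, any model over $\Phi$ is the sum of a function of $B$ and a function of the other free variables. So $u$ is positive in $\psi(u,B)$ if and only if some assignment that is positive in $\psi$ agrees with $u$ on $B$. Hence $f$ and $g$ have the same labels on $\Psi_{n-d'}$. Apply Theorem 1, noting that $n/d'\le4\Delta$. $\square$

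## Appendix B. Models That the Labels Cannot Separate (Section 4.3)

### B.1. The expanders

Let $\mathcal T$ be a family of three-element subsets, called triangles, of a vertex set $V$. Its *graph* $\Gamma$ joins two vertices if they lie in a common triangle. The *link* of $v$ is the graph on the $\Gamma$-neighbours of $v$ with an edge $\{v',v''\}$ for each triangle $\{v,v',v''\}$. Call a graph *expanding* if it is regular and the second largest eigenvalue of its normalised adjacency matrix is at most $0.01$.

**Theorem 5 (Kaufman and Oppenheim [10]).** *There are integers $D\ge3$, $Q\ge2$ and $N_0$ such that, for every $N=N_0Q^i$ with $i\ge0$, there is a family of triangles on $N$ vertices in which each vertex lies in exactly $D$ triangles, and in which $\Gamma$ and all links are expanding.*

To obtain this form, fix a prime $p>101^2$ and take the coset complexes of the groups $G_s=\mathrm{SL}_3(\mathbb F_p[\xi]/(\xi^s))$ for $s\ge3$. By Section 5.1 and Theorem 5.7 of [11], every link is $p^2$-regular on $2p^5$ vertices, and the second eigenvalues are at most $1/(\sqrt p-1)$. Each edge lies in $p^2$ triangles, so the edge weights used there are uniform. Thus $D=p^7$, $N=3|G_s|/p^7$ and $Q=p^8$.

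We use expansion only through the following standard fact, obtained by splitting an indicator vector into its mean and an orthogonal part. In an expanding graph, a vertex set of density $\mu$ spans at most a fraction

$$\mu^2+0.01\,\mu(1-\mu) \tag{4}$$

of the edges.

### B.2. The models

Define the absolute constants $L=2Q$, $K=600\cdot L!$ and $M=8KD$. For $n\ge n_0:=2N_0(1+D/3)$, take the largest $N$ in Theorem 5 with $2N(1+D/3)\le n$. Since $|\mathcal T|=ND/3$ and $D\ge3$,

$$2N+2|\mathcal T|\le n<2QN(1+D/3)\le 2L|\mathcal T|.$$

Each vertex $v$ gets two variables $a_v$ and $b_v$. We call the remaining $n-2N$ variables *switches*. By the inequalities above, they can be partitioned into sets $Y_T$ and $Z_T$, for $T\in\mathcal T$, each of size between $1$ and $L$.

A switch $y\in Y_T$ has *reward* $r_y=3K/|Y_T|$, and a switch $z\in Z_T$ has reward $r_z=3K/|Z_T|$. All rewards are integers and are at least $3K/L$. Choose non-negative integers $e_v$ with

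$$\sum_v e_v=t,\qquad e_v\le\lceil t/N\rceil\le LD\le KD/100 .$$

The profits of the two modes are

$$A=\sum_T\sum_{y\in Y_T}r_y\,y-\sum_v(KD-e_v)a_v,\qquad B=\sum_T\sum_{z\in Z_T}r_z\,z-\sum_v(KD-e_v)b_v .$$

Let $P$ be $M$ times the number of violated clauses among

$$\neg y\vee a_v,\quad \neg y\vee\neg b_v,\quad \neg z\vee b_v,\quad \neg z\vee\neg a_v\qquad(T\in\mathcal T,\ v\in T,\ y\in Y_T,\ z\in Z_T).$$

For $\theta\in[-1,1]$ put

$$F_\theta=(1+\theta)A+(1-\theta)B-P .$$

Up to an additive constant, $F_\theta$ is a MAX-2-SAT model with the binary clauses above and the unit clauses $y$, $z$, $\neg a_v$ and $\neg b_v$. Its weights are positive when $|\theta|<1$. Each variable has at most $\Delta_0=2LD$ neighbours and carries total weight at most $\kappa:=4LDM$.

Negating every $b_v$ and every $z$ turns all binary clauses into implications between variables. This is why the models can be solved by a minimum cut.

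### B.3. Agreement in the training contexts

**Lemma 2.** *For every $\psi\in\Psi_t$, one assignment is optimal in $\psi$ for all the models $F_\theta$, $\theta\in[-1,1]$.*

**Proof.** *Step 1: eliminating the free switches.* For values $(a,b)$ of the vertex variables, let

$$S_A(a,b)=\{v:a_v=1,\ b_v=0\},\qquad S_B(a,b)=\{v:a_v=0,\ b_v=1\}.$$

No clause contains two switches. Turning a switch on earns between $0$ and $6K$, while each violated clause costs $M>6K$. So, for every $\theta$, it is optimal to turn on a free switch in $Y_T$ exactly when $T\subseteq S_A$, and a free switch in $Z_T$ exactly when $T\subseteq S_B$. The free switches then violate no clause.

Let $r_A(T)$ and $r_B(T)$ be the total rewards of the free switches in $Y_T$ and $Z_T$. Both lie in $[0,3K]$. Up to a term independent of $(a,b)$, the objective becomes $(1+\theta)A'+(1-\theta)B'-P'$, where

$$A'=\sum_{T\subseteq S_A}r_A(T)-\sum_v(KD-e_v)a_v,\qquad B'=\sum_{T\subseteq S_B}r_B(T)-\sum_v(KD-e_v)b_v ,$$

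and $P'$ is the penalty due to the switches that $\psi$ fixes to $1$.

*Step 2: eliminating the penalty.* We have $P'=\text{const}+M\sum_vk_v(a_v-b_v)$ for some integers $k_v$. One flip changes each of $A'$ and $B'$ by at most $4KD$, so it changes $(1+\theta)A'+(1-\theta)B'$ by at most $M$. Hence, for every $\theta$, some optimum gives each free $a_v$ or $b_v$ with $k_v\ne0$ the value that minimises $P'$.

Fix these values in addition to those fixed by $\psi$. This leaves a subcube $\mathcal C$ of assignments to the vertex variables, on which $P'$ is constant. It suffices to find a common maximiser of $A'$ and $B'$ on $\mathcal C$.

*Step 3: combining two maximisers.* Let $(a^1,b^1)$ maximise $A'$ on $\mathcal C$, and let $(a^2,b^2)$ maximise $B'$ on $\mathcal C$. Put

$$U=S_A(a^1,b^1),\qquad W=S_B(a^2,b^2),\qquad I=U\cap W .$$

Suppose first that $I$ is empty. We claim that $b^2_v=0$ for all $v\in U$. Otherwise $b_v$ is free in $\mathcal C$, because $b_v^1=0$. As $v\notin W$, resetting $b^2_v$ to $0$ leaves $W$ unchanged and increases $B'$ by $KD-e_v>0$, which is impossible.

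Thus $S_A(a^1,b^2)\supseteq U$, and the point $(a^1,b^2)\in\mathcal C$ maximises $A'$. By symmetry it also maximises $B'$. It remains to show that $I\ne\emptyset$ leads to a contradiction.

*Step 4: the link of a vertex in $I$.* For $v\in I$, both $a_v$ and $b_v$ differ between the two maximisers, so both are free in $\mathcal C$. For any $J\subseteq I$, resetting $a^1_v$ to $0$ on $J$ cannot increase $A'$. This gives

$$\sum_{T\subseteq U,\ T\cap J\ne\emptyset}r_A(T)\ \ge\ \sum_{v\in J}(KD-e_v). \tag{5}$$

The same holds with $W$ and $r_B$ in place of $U$ and $r_A$.

Take $J=\{v\}$. Then at least $0.99KD/(3K)=0.33D$ triangles at $v$ lie in $U$. Since $0.57^2+0.0025<0.33$, (4) shows that $U$ has density greater than $0.57$ in the link of $v$. The same is true of $W$.

Let $\mu_v$ be the density of $V\setminus I$ in this link. It follows that $\mu_v\le0.86$, and that the disjoint sets $U\setminus I$ and $W\setminus I$ each have density at most $0.43$. By (4), a set of density $\mu\le0.43$ spans at most a fraction $0.44\mu$ of the edges. The link has $D$ edges, so

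$$\text{at most }0.44\,\mu_vD\text{ edges of the link of }v\text{ lie inside }U\setminus I\text{ or inside }W\setminus I. \tag{6}$$

*Step 5: summing over the links.* Let $n_j$ be the number of triangles with exactly $j$ vertices in $I$. Let $n_1'\le n_1$ count those with exactly one vertex in $I$ that are contained in $U$ or in $W$. Let $\Lambda$ be the total reward of the switches that are fixed by $\psi$ and belong to triangles inside $I$.

Add the two versions of (5) for $J=I$. Only triangles inside $I$ lie in both $U$ and $W$, and $D|I|=n_1+2n_2+3n_3$. Therefore

$$6Kn_3-\Lambda+3Kn_2+3Kn_1'\ \ge\ 2K(n_1+2n_2+3n_3)-2t,$$

that is,

$$K(n_2+2n_1-3n_1')+\Lambda\le2t .$$

Put $\beta=\sum_{v\in I}\mu_v$. Count the triples $(T,v,v')$ with $v\in T\cap I$ and $v'\in T\setminus I$. Since the links are regular, there are $2D\beta$ of them. Counting by triangles gives $2n_1+2n_2$, so $n_1+n_2=D\beta$. By (6), $n_1'\le0.44D\beta$. Hence

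$$n_2+2n_1-3n_1'\ge n_1+n_2-2n_1'\ge0.12D\beta,$$

and so

$$0.12\,KD\beta+\Lambda\le2t. \tag{7}$$

*Step 6: counting the fixed variables.* Let $\iota=|I|/N>0$. The set $I$ spans a fraction $\iota-\beta/N$ of the edges of $\Gamma$, so (4) gives $\beta\ge0.99\,\iota(1-\iota)N$. Step 4 gives $\beta\le0.86\,\iota N$. Together these imply $\iota\ge0.13$, and then $\beta\ge(N-|I|)/8$. By (7),

$$0.015\,KD(N-|I|)+\Lambda\le2t .$$

The variables fixed by $\psi$ are of three kinds:

- vertex variables outside $I$, at most $2(N-|I|)$ of them;
- switches of triangles not inside $I$, at most $2LD(N-|I|)$ of them;
- switches of triangles inside $I$, at most $L\Lambda/(3K)$ of them.

Their number is therefore at most

$$4LD(N-|I|)+\frac{L\Lambda}{3K}\ \le\ \frac{267L}{K}\big(0.015\,KD(N-|I|)+\Lambda\big)\ \le\ \frac{534L}{K}\,t\ <\ t .$$

This contradicts $\psi\in\Psi_t$. $\square$

### B.4. Disagreement in the global context

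**Lemma 3.** *For $\theta\in[0,1]$ and every $x$, we have $\operatorname{reg}_{F_\theta}(x,\top)+\operatorname{reg}_{F_{-\theta}}(x,\top)\ge2\theta t$.*

**Proof.** Set all $a_v$ and all switches $y$ to $1$, and everything else to $0$. Then $A=3K|\mathcal T|-KDN+t=t$ and $B=P=0$. Hence $\max F_\theta\ge(1+\theta)t$, and by symmetry $\max F_{-\theta}\ge(1+\theta)t$.

Step 1 of the previous proof also applies to $\top$, and gives $\max F_0=\max(A'+B')$. A vertex set $S$ contains at most $D|S|/3$ triangles, so $A'\le\sum_{v\in S_A}e_v$ and $B'\le\sum_{v\in S_B}e_v$. The sets $S_A$ and $S_B$ are disjoint, so $\max F_0\le t$. Thus $F_\theta(x)+F_{-\theta}(x)=2F_0(x)\le2t$, and the claim follows. $\square$

### B.5. Proofs of the theorems

**Proof of Theorem 2.** Let $\psi\in\Psi_t$ and $x\models\psi$. By Lemma 2, $\operatorname{reg}_{F_\theta}(x,\psi)$ is an affine function of $\theta\in[-1,1]$. It is non-negative, and its value $\nu$ at $\theta=0$ is an integer. Therefore

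$$(1-|\theta|)\,\nu\le\operatorname{reg}_{F_\theta}(x,\psi)\le(1+|\theta|)\,\nu. \tag{8}$$

We now choose an integer $q$ and a scale $\sigma$.

- If $\kappa\tau\le1/2$, let $q=0$ and $\sigma=1/\kappa$.
- Otherwise, let $q$ be the least integer with $q+1/2\ge\kappa\tau$, and let $\sigma=\tau/(q+1/2)$.

In both cases $1/(3\kappa)\le\sigma\le1/\kappa$, $\tau/\sigma\le q+1/2$ and $q+1\le\kappa(1+\tau)$. Put $\theta=1/(4(q+1))$ and $f_\pm=\sigma F_{\pm\theta}$, up to additive constants. Both models are normalised.

If $\nu\ge q+1$, then by (8) both regrets are at least $\sigma(q+3/4)>\tau$. If $\nu=0$, both regrets are $0$. If $1\le\nu\le q$, we are in the second case, and both regrets are at most $\sigma(q+1/4)<\tau$. So $f_+$ and $f_-$ have the same $\tau$-labels on $\Psi_t$.

By Lemma 3, the two global regrets of any assignment add up to at least

$$2\sigma\theta t\ge\frac{t}{6\kappa^2(1+\tau)}.\qquad\square$$

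**Proof of Theorem 3.** For the upper bound, output a global optimum of any model that fits the labels. Then use Theorem 1, the inequality $\lceil n/d\rceil\le2n/d$, and the trivial bound $n$.

For the lower bound, note that a learner's output has the same distribution under two models with the same labels. Theorem 2 therefore gives

$$R_k\ge\frac{c_0t}{2(1+\tau)},$$

which also holds trivially for $t=0$.

Next let $\gamma=\min\{1,\tau/d\}$, and consider the normalised models $\gamma\sum_ix_i$ and $\gamma\sum_i(1-x_i)$. Both label every assignment positive in every context of $\Psi_t$. The two global regrets of any assignment add up to $\gamma n$. Hence $R_k\ge\frac12\min\{n,\tau n/d\}$.

Averaging the two lower bounds proves the claim with $c=\min\{c_0,1\}/4$. $\square$

## Appendix C. A Polynomial-Time Learner (Section 5)

**Proof of Theorem 4.** *Moves.* A *move* consists of a variable together with an assignment to that variable and its neighbours. The *gain* $\gamma_f(j)$ of a move $j$ is the change in $f$ when the variable is flipped, starting from these values. It is a linear function of the weights.

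Put $\alpha(j)=\max\{\gamma_f(j),0\}\in[0,1]$. Then $\gamma_f(j)=\alpha(j)-\alpha(j')$, where $j'$ is the reverse move. We estimate the vector $\alpha$. For a set or list $S$ of moves, we call the sum $\alpha(S)$ its *mass*.

*Batches.* Colour the variables greedily with $\Delta^2+1$ colours so that variables of the same colour have disjoint closed neighbourhoods. Each variable has at most $2^{\Delta+1}$ moves. So the moves split into at most $(\Delta^2+1)2^{\Delta+1}$ *batches*, each consisting of moves on distinct variables of one colour.

Fix a batch, and an assignment $x$ that extends all its local assignments. Let $S$ be a set of at most $d$ of its moves. The variables of $S$ do not interact, so in the context that frees exactly these variables, the regret of $x$ is $\alpha(S)$. One label thus decides whether $\alpha(S)>\tau$.

*Groups.* Scan the batch and cut it into consecutive groups. Close a group as soon as its mass exceeds $\tau$, or it has $\lfloor d/2\rfloor$ moves, or the batch ends. Call a group *heavy* if its mass exceeds $\tau$. There are at most $n/\tau$ heavy groups, and each has mass at most $\tau+1\le2\tau$. There are at most $4n/d$ other groups.

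Estimate $\alpha$ by zero on the groups that are not heavy. If there is only one heavy group, do the same for it. The total absolute error from these groups is $O(\tau n/d)$.

*Weighing.* Otherwise, for each heavy group $G$ choose a different heavy group $G'$. For $S\subseteq G$, the set $C=G'\cup S$ has at most $d$ moves and satisfies $\tau<\alpha(C)\le4\tau$.

List $C$ in a fixed order $\ell=\lceil\tau\rceil$ times in a row. Repeatedly remove the shortest prefix of mass greater than $\tau$, until there is none. Any $|C|$ consecutive entries are distinct and have mass greater than $\tau$. So each prefix can be found by binary search with $O(\log d)$ labels. If $q$ prefixes are removed, then

$$q\tau\le\ell\,\alpha(C)\le q(\tau+1)+\tau .$$

Hence $q\le4\ell$ and

$$0\le\alpha(C)-q\tau/\ell\le(q+\tau)/\ell\le5 .$$

Apply this procedure to $S$ and to $G\setminus S$, and subtract. This estimates $\alpha(S)-\alpha(G\setminus S)$ to within $5$, using $O(\tau\log d)$ labels.

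*Decoding.* Let $h$ be the least power of two with $h\ge|G|$. Let $H$ consist of $|G|$ columns of a Hadamard matrix of order $h$, so that $H^{\mathsf T}H$ is $h$ times the identity. Let $\alpha_G$ be the restriction of $\alpha$ to $G$.

One weighing for each row of $H$ gives a vector $s=H\alpha_G+\eta$ with $\|\eta\|_\infty\le5$. Put $\hat\alpha_G=H^{\mathsf T}s/h$. Then

$$\|\hat\alpha_G-\alpha_G\|_2\le\|\eta\|_2/\sqrt h\le5,\qquad\text{so}\qquad\|\hat\alpha_G-\alpha_G\|_1\le5\sqrt{|G|}.$$

The batch has at most $n$ moves and at most $n/\tau$ heavy groups. By the Cauchy–Schwarz inequality, these errors add up to at most $5n/\sqrt\tau$. Since $h<2|G|$, the batch uses $O(n\tau\log d)$ labels. This number is polynomial in $n$, because heavy groups exist only if $\tau<n$.

*Fitting.* Treating all batches in this way gives estimates $\hat\gamma$ of the gains with

$$E:=\|\hat\gamma-\gamma_f\|_1=O(n/\sqrt\tau+\tau n/d).$$

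By linear programming, find weights in $[-1,1]^m$ whose model $g$ minimises $\|\gamma_g-\hat\gamma\|_1$. The model $f$ is a candidate, so $\|\gamma_g-\gamma_f\|_1\le2E$.

Let $x$ and $x^*$ be optima of $g$ and $f$, respectively, in the same context. A shortest sequence of flips from $x$ to $x^*$ uses each move at most once. Therefore

$$f(x^*)-f(x)\le g(x^*)-g(x)+2E\le2E.\qquad\square$$
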